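# Exact bridges and likelihoods for non-linear diffusions of infinite-dimensional shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic flows of diffeomorphisms are used to model the evolution of whole shapes, such as the outlines of organisms. Inference requires a likelihood for an observed shape and a bridge ending at it. Existing $h$-transforms for these flows condition on finitely many coordinates, on events of positive probability, or on noisy data. We treat the exact observation of an entire closed curve in $\mathbb R^d$, for smooth kernels whose spectral density decays like $\exp(-2|k|^\alpha)$ with $0<\alpha<1$. The transition laws from all analytic curves in an isotopy class have densities with respect to a single measure, and no two are singular. The exact bridge is a Doob $h$-transform, and the landmark bridges and their scores converge to it, until the first time that some point of the curve reaches its maximal stretch. After that time the bridge is singular to the unconditioned process. The effect is non-linear: for Brownian motion with covariance of infinite rank, the bridge is singular immediately.

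## 1 Introduction

For a finite set of landmarks moved by a stochastic flow, conditioning is well understood. The transition density is the likelihood, and the gradient of its logarithm, the score, gives the drift of the bridge. An outline, however, is a curve, and the number of landmarks placed on it is arbitrary. The likelihood and the score should therefore have limits as this number grows.

Baker et al. (2024) approach this question by conditioning before discretising. Their $h$-transform applies to sets of positive probability and to noisy observations. A single curve has probability zero, so the bridge from one curve exactly to another is not covered. The linear case is discouraging. For Brownian motion in a Hilbert space, the laws at different times are mutually singular, and the bridge is not an $h$-transform on any time interval.

We show that non-linear flows can behave much better, because they stretch the curve. Noise that acts where the curve has speed $s$ contributes Fourier coefficients of size about $\exp(-|\xi/s|^\alpha)$ in the curve parameter. When the speed sets a new record, the new noise dominates all earlier contributions at high frequencies. We prove that it hides them completely, in the sense of absolute continuity. The final record itself remains visible in the end shape, and it determines exactly when the $h$-transform stops.

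## 2 Related work and contributions

### 2.1 Related work

Kunita flows (Kunita, 1990) are developed as shape models in Sommer et al. (2025). Landmark bridges are constructed by Arnaudon et al. (2022), and landmark models are used for phylogenetic inference by Yang et al. (2026). Baker et al. (2024) derive the function-space $h$-transform and learn discretised scores with the method of Heng et al. (2021).

Exact infinite-dimensional bridges are known for Ornstein–Uhlenbeck processes (Goldys and Maslowski, 2008) and for semilinear equations with additive noise (Pieper-Sethmacher et al., 2024). The transition densities used there come from a smoothing semigroup, which a Kunita flow does not have. Quasi-invariance has also been studied for Brownian motion on loop groups (Driver, 1997) and on circle homeomorphisms (Airault and Malliavin, 2006). We know of no earlier absolute continuity theorem for the transition laws of whole curves under an infinite-dimensional Kunita flow in dimension at least two.

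Our proof borrows several ideas. Compensating a change of initial value by a Girsanov shift is a standard route to the strong Feller property (Hairer and Mattingly, 2018). Removing an error in growing frequency bands goes back to Lebeau and Robbiano (1995), and absorbing losses by quadratic convergence is the Nash–Moser method (Moser, 1966). We measure regularity through almost analytic extensions (Dyn'kin, 1993). Baxendale and Dimitroff (2009) study shrinking and expansion under isotropic flows. Anderes and Chatterjee (2009) recover a fixed deformation from the fine structure of a Gaussian field, and Constantin et al. (2016) compare Lagrangian and Eulerian Gevrey radii for the Euler equations. The new ingredient here is that records of the stretch, reached at different times along the curve, can take the place of dissipation.

### 2.2 Contributions

1. We prove absolute continuity between transition laws started from different curves (Theorem 5.1).
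2. We show that the local Fourier decay of the end shape equals the running maximum of the stretch (Theorem 5.2).
3. We obtain exact likelihoods, a sharp criterion for absolute continuity, and convergence of landmark likelihood ratios (Theorem 5.3).
4. We identify the maximal time interval on which the exact bridge is an $h$-transform, and prove convergence of the landmark scores on it (Theorem 5.4).

## 3 Problem Statement

Let $d\ge2$ and let $\mathbb T$ be a circle of any length. A *shape* is a smooth embedding $x:\mathbb T\to\mathbb R^d$. Two shapes are *isotopic* if a smooth path of shapes joins them. Inequalities between functions on $\mathbb T$ are meant at every point.

Let $W$ be a Brownian vector field on $\mathbb R^d$ with
$$\mathbb E[W(t,a)W(s,a')^\top]=(t\wedge s)K(a-a')I,\qquad K(a)=\int e^{ik\cdot a}S(k)\,dk .$$
The following assumption is in force throughout.

**Assumption 3.1.** The density $S$ is radial, and for some $0\le\beta<\alpha<1$,
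$$\big|\log S(k)+2|k|^\alpha\big|\le C(1+|k|^\beta).$$

The factor 2 only fixes the unit of length. The kernel $K$ is smooth. Examples are the isotropic $\alpha$-stable densities, and any Gaussian kernel plus an arbitrarily small positive multiple of one of them.

The shape process started at $x$ is
$$X_t=\varphi_t\circ x,\qquad d\varphi_t(a)=W(dt,\varphi_t(a)),\quad \varphi_0(a)=a. \tag{1}$$
This is the shape SDE of Baker et al. (2024), with their kernel taken to be the convolution square root of $K$. We write $P_T(x,\cdot)$ for the law of $X_T$ on $C(\mathbb T,\mathbb R^d)$.

**Problem 3.1.** (Exact likelihood) Do the laws $P_T(x,\cdot)$ have densities with respect to a common measure?

**Problem 3.2.** (Exact matching) Is $X$ conditioned on $X_T=z$ an $h$-transform, and do the landmark scores converge to its drift?

## 4 Background

### 4.1 Stretching

The tangent satisfies $dX_t'=DW(dt,X_t)X_t'$, with quadratic variation $\kappa|X_t'|^2I\,dt$, where $\kappa=\int k_1^2S(k)\,dk$. By Itô's formula, for each $u$,
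$$\log|X_t'(u)|=\log|x'(u)|+\sqrt\kappa\,B^u_t+\tfrac12\kappa(d-2)t, \tag{2}$$
where $B^u$ is a standard Brownian motion. The *maximal stretch* is the continuous function
$$M_t(u)=\max_{s\le t}|X_s'(u)|.$$

### 4.2 Doob's $h$-transform for landmarks

Let $V$ be the reproducing kernel space of $W$, with $\|f\|_V^2=(2\pi)^{-2d}\int|\hat f|^2/S$. We work on the canonical path space of $(W,\varphi)$ with its natural filtration $\mathcal F_t$.

Fix a dense sequence of distinct points $u_i\in\mathbb T$. The landmarks $(X_t(u_i))_{i\le N}$ have a smooth positive transition density $p^N_t$, which we regard as a function of two shapes. For a target $z$ and $t<T$, put
$$h_N(t,y)=\frac{p^N_{T-t}(y,z)}{p^N_T(x,z)},\qquad b^N_t=\sum_{i\le N}K(\cdot-X_t(u_i))\,\nabla_i\log h_N(t,X_t)\in V .$$
The *landmark bridge* $\mathbb P^{z,N}$ has density $h_N(t,X_t)$ on $\mathcal F_t$. This density is the stochastic exponential of $\int\langle b^N,dW\rangle_V$, so the bridge has drift $b^N_t(X_t)$.

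The *exact bridge* $\mathbb P^z$ is the regular conditional law given $X_T=z$. It exists abstractly for $P_T(x,\cdot)$-almost every $z$. Problem 3.2 asks for its dynamics.

## 5 Method

We first compare the laws started from two shapes. We then identify the obstruction in this comparison as a function of the end shape, and use it to solve both problems.

The *roughness* $\rho_f(u)$ of a function $f$ at $u$ is the infimum of the $\sigma>0$ for which $f$ agrees near $u$ with a function on $\mathbb R$ whose Fourier transform is $O(\exp(-|\xi/\sigma|^\alpha))$. It is upper semicontinuous in $u$. A shape is *regular* if $\rho_x\le|x'|$. Analytic shapes, including truncated Fourier series, have roughness zero and are regular.

### 5.1 Absolute continuity in infinite dimensions

**Theorem 5.1.** *Let $x,y$ be isotopic shapes and let $m$ be a continuous function with $m>\max(|x'|,|y'|,\rho_x,\rho_y)$. Let $X$ start at $x$, and let $0<T\le T'$. For every Borel set $A$,*
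$$P_{T'}(y,A)=0\quad\Longrightarrow\quad\mathbb P(X_T\in A,\ M_T>m)=0 .$$

*Proof.* We steer the process from $y$ onto $X$ with bounded energy. The $n$th correction acts on short arcs, each at the moment when its stretch first reaches $(1-1/n)m$. It essentially squares the error, at the price of a slight increase in roughness which the next record absorbs. See Appendices A.1–A.5. ∎

### 5.2 What the end shape remembers

**Theorem 5.2.** *If $x$ is regular and $T>0$, then almost surely*
$$\rho_{X_T}(u)=M_T(u)>|x'(u)|\qquad\text{for all }u\in\mathbb T .$$

*Proof.* The bound $\rho_{X_T}\le M_T$ comes from complexifying the flow. If it were strict somewhere, Theorem 5.1 would produce uncountably many disjoint sets of positive probability. See Appendix A.6. ∎

### 5.3 Exact likelihoods

**Theorem 5.3.** *Let $x,y$ be isotopic regular shapes and let $0<T\le T'$.*

1. *The absolutely continuous part of $P_T(x,\cdot)$ with respect to $P_{T'}(y,\cdot)$ is its restriction to $\{z:\rho_z>|y'|\}$. This part is never zero. Its density is the $P_{T'}(y,\cdot)$-almost sure limit of $p^N_T(x,z)/p^N_{T'}(y,z)$.*
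2. *$P_T(x,\cdot)\ll P_{T'}(y,\cdot)$ if and only if $|x'|\ge|y'|$.*
3. *The probability measure $\nu=\sum_{n\ge1}2^{-n}P_n(y/n,\cdot)$ dominates $P_T(x,\cdot)$ for every $T>0$ and every regular $x$ isotopic to $y$.*
4. *On shapes given by Fourier series of a fixed finite degree, $x\mapsto P_T(x,\cdot)$ is continuous in total variation.*

*Proof.* The first three parts combine Theorems 5.1 and 5.2. The last uses the energy bound for the control. See Appendix A.7. ∎

### 5.4 Exact matching

By Theorem 5.2, the target tells the bridge how far each point will be stretched. For $0\le\eta<1$ define
$$\tau_\eta=\inf\{t:|X_t'(u)|\ge(1-\eta)\rho_z(u)\text{ for some }u\},\qquad\tau=\tau_0,$$
and let $h=\liminf_Nh_N$. For fixed $z$ with continuous roughness these are stopping times, and $\tau_\eta\uparrow\tau$ as $\eta\downarrow0$.

**Theorem 5.4.** *Let $x$ be regular and $0<t<T$. The following hold for $P_T(x,\cdot)$-almost every $z$.*

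1. *$0<\tau<T$ holds $\mathbb P^z$-almost surely.*
2. *$h_N(t,X_t)\to h(t,X_t)$ holds $\mathbb P$-almost surely, and for $A\in\mathcal F_t$,*
$$\mathbb P^z(A\cap\{t<\tau\})=\mathbb E\big[h(t,X_t);\,A\cap\{t<\tau\}\big].$$
3. *Let $0<\eta<1$ and $s=\tau_\eta\wedge t$. Then $\mathbb P^{z,N}\to\mathbb P^z$ in total variation on $\mathcal F_s$. There is a predictable $V$-valued process $b$ with $\int_0^s\|b^N_r-b_r\|_V^2\,dr\to0$ in $\mathbb P^z$-probability. Up to time $s$,*
$$dX_r(u)=b_r(X_r(u))\,dr+\widehat W(dr,X_r(u)),$$
*where $\widehat W$ is a Brownian field with kernel $K$ under $\mathbb P^z$.*
4. *On $\{\tau<t\}$, the restrictions of $\mathbb P^z$ and $\mathbb P$ to $\mathcal F_t$ are mutually singular. Moreover the landmark scores blow up: for every $E<\infty$,*
$$\liminf_N\mathbb P^{z,N}\Big(\int_0^t\|b_r^N\|_V^2\,dr>E\Big)\ge\mathbb P^z(\tau<t).$$

*Proof.* Before $\tau$, every point still has a record to set, so Theorem 5.1 applies to the process restarted at $X_t$. At $\tau$ the bridge touches the barrier $\rho_z$ without crossing it, which the unconditioned process almost never does. See Appendix A.8. ∎

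## 6 Examples

### 6.1 Brownian motion

Let $X_t=x+B_t$, where $B$ has a covariance $Q$ of infinite rank. By the Feldman–Hájek theorem, Gaussian measures with covariances $cQ$ and $c'Q$ are singular when $c\ne c'$. Hence the laws at different times are singular. The bridge has covariance $t(1-t/T)Q$ at time $t$, so it is singular to $X$ on every $\mathcal F_t$ with $t>0$. Freezing the coefficient of (1) at the initial shape gives such a process. Theorems 5.3 and 5.4 therefore fail for the linearised model.

### 6.2 Planar outlines

Take analytic Jordan curves $x,y$ in $\mathbb R^2$ with the same orientation, parametrised at constant speed. They are isotopic, so for $T\le T'$,
$$P_T(x,\cdot)\ll P_{T'}(y,\cdot)\iff\operatorname{length}(x)\ge\operatorname{length}(y).$$
A circle and a butterfly outline of equal length have equivalent laws at every positive time.

A consistent estimator would force laws with different parameters to be singular. Hence neither the ancestor nor the branch length $T$ can be estimated consistently from one descendant by adding landmarks.

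Both regimes of Theorem 5.4 occur at every $t\in(0,T)$. With $z$ drawn from $P_T(x,\cdot)$, equation (2) and the arcsine law give $\tau<t$ with probability at least $\frac2\pi\arcsin\sqrt{t/T}$. The expansion argument of Appendix A.7, applied at time $t$, gives $\tau>t$ with positive probability.

## 7 Conclusion, limitations and future work

For a class of smooth kernels, likelihoods and score-driven bridges between whole curves exist without observation noise, and landmark computations converge to them. The maximal stretch determines where absolute continuity ends.

The proof needs $\alpha<1$, since it uses compactly supported fields in $V$. It does not cover the pure Gaussian kernel used in the experiments of Baker et al. (2024), Matérn kernels, or surfaces. For $T>T'$ we prove that the laws are not singular, but we do not characterise absolute continuity. Theorem 5.4 concerns almost every target produced by the model, and these targets are not analytic. Finally, the drift is obtained as a limit of scores, and we do not claim that $h$ is Fréchet differentiable. Describing the bridge after $\tau$ remains open.

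## A Proofs

The standard results that we use are stated in Appendix B.

### A.1 Almost analytic extensions

Put $\gamma=\alpha/(1-\alpha)$, $w(v)=\exp(-(1-\alpha)\alpha^\gamma v^{-\gamma})$ for $v>0$, and $w(0)=0$. For $\xi,v>0$, calculus gives
$$w(v)e^{-\xi v}\le e^{-\xi^\alpha},\quad\text{with equality at }v=\alpha\xi^{\alpha-1}. \tag{3}$$

An *extension* $\tilde f$ of $f$ is a function on a complex neighbourhood that agrees with $f$ at real points. We write $D$ for the real derivative and $\partial,\bar\partial$ for its complex-linear and antilinear parts. Thus
$$\bar\partial(\tilde f\circ\tilde g)=(\partial\tilde f\circ\tilde g)\,\bar\partial\tilde g+(\bar\partial\tilde f\circ\tilde g)\,\overline{\partial\tilde g}. \tag{4}$$
A smooth extension is *$\sigma$-flat* if each $D^j\bar\partial\tilde f(a)$ is locally $O(w(\sigma|\operatorname{Im}a|))$. It is *flat* if this holds for every $\sigma>0$.

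Write $\zeta=u+iv$. For $C^1$ functions on $\mathbb T+i[-r,r]$, with the convention $0/0=0$, define
$$|\tilde f|_{\sigma,r}=\sup\Big(|\tilde f|+|D\tilde f|+\frac{|\bar\partial\tilde f|}{w(\sigma|v|)}\Big),\qquad\|f\|_\sigma=\inf_{\tilde f}|\tilde f|_{\sigma,1}.$$
Both norms decrease as $\sigma$ increases. Cutting off in $v$ gives, for $r\le1$,
$$\|f\|_\sigma\le Cr^{-1}w(\sigma r/2)^{-1}|\tilde f|_{\sigma,r}. \tag{5}$$

**Plane waves.** Fix a smooth $\theta$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Extend $e^{ik\cdot a}$ by
$$E_{k,\sigma}(a)=e^{ik\cdot a}\,\theta\big(|k||\operatorname{Im}a|-\alpha|k/\sigma|^\alpha\big).$$
On the support of $\bar\partial E_{k,\sigma}$ we have $\sigma|\operatorname{Im}a|\ge\alpha|k/\sigma|^{\alpha-1}$. Hence
$$|D^jE_{k,\sigma}|\le C_j(1+|k|)^je^{\alpha|k/\sigma|^\alpha},\qquad w(\sigma|\operatorname{Im}a|)\ge e^{-(1-\alpha)|k/\sigma|^\alpha}\ \text{ on }\operatorname{supp}\bar\partial E_{k,\sigma}. \tag{6}$$
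In particular $|D^j\bar\partial E_{k,\sigma}|\le C_j(1+|k|)^{j+1}e^{|k/\sigma|^\alpha}w(\sigma|\operatorname{Im}a|)$.

**Cutoffs.** Let $F(\zeta)=\exp(-\zeta^{-2\gamma})\theta(C_0|v|/u)$ for $u>0$, and $F=0$ otherwise. Take $C_0$ so large that $\operatorname{Re}\zeta^{-2\gamma}\ge|\zeta|^{-2\gamma}/2$ where $F\neq0$. Define $\Theta(\zeta)=F(\zeta)/(F(\zeta)+F(1-\zeta))$ on a thin strip, and extend it to $\mathbb C$ by smoothly truncating $v$. Then $\Theta=0$ for $u\le0$, $\Theta=1$ for $u\ge1$, and $|D^j\bar\partial\Theta|\le C_j\exp(-c|v|^{-2\gamma})$. For $r\le1$, the arithmetic–geometric mean inequality gives
$$|D^j\bar\partial[\Theta(\zeta/r)]|\le\exp(C_{j,\sigma}r^{-2\gamma})\,w(\sigma|v|). \tag{7}$$
All partitions of unity and cube cutoffs below are built from differences and products of translates of $\Theta(\cdot/r)$. Their extensions satisfy (7), and vanish when the real part of the argument is outside the real support.

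**Lemma A.1.** *Let $F,q$ be $C^1$ on $I+i[-r,r]$, where $I$ is a compact interval and $r\le1$. Suppose that $F$ vanishes near the vertical sides, $q$ is real on $I$, and $\operatorname{Im}q/v\ge\ell>0$. If $|F|\le A$, $|\bar\partial F|\le Aw(\sigma|v|)$ and $|\bar\partial q|\le A'w(\sigma|v|)$, then*
$$\Big|\int_IFe^{-i\xi q}\,du\Big|\le\frac{3|I|A(1+A'|\xi|)}{w(\sigma r)}\exp(-|\ell\xi/\sigma|^\alpha).$$

*Proof.* Apply Stokes' theorem on the half where $\xi v\le0$. There $|e^{-i\xi q}|\le e^{-\ell|\xi v|}$. Bound both the area term and the term on the side $|v|=r$ using (3). ∎

Applying the lemma along lines parallel to $k$ shows that a field with a compactly supported flat extension belongs to $V$. In the same way, a cube cutoff $\chi$ at scale $r$ satisfies $|\hat\chi(k)|\le\exp(Cr^{-2\gamma}-2|k|^\alpha)$. Subadditivity of $|k|^\alpha$ and $|k|^\beta$ then gives, for unit vectors $\mathbf e$,
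$$\|\chi(a)e^{ik\cdot a}\mathbf e\|_V\le\exp(Cr^{-2\gamma}+|k|^\alpha+C|k|^\beta). \tag{8}$$

**Lemma A.2.** *If $\rho_f<\sigma$ on a compact arc or on $\mathbb T$, then $f$ has a $\sigma$-flat extension there. Conversely, a $C^1$ extension near $u$ with $\bar\partial\tilde f=O(w(\sigma|v|))$ gives $\rho_f(u)\le\sigma$. For real $g$ with $g'(u)\ne0$,*
$$\rho_{f\circ g}(u)\le\max\{\rho_g(u),|g'(u)|\rho_f(g(u))\},\qquad\rho_{g^{-1}}(g(u))\le\rho_g(u)/|g'(u)|.$$

*Proof.* Replace $e^{i\xi u}$ by $E_{\xi,\sigma}$ in the local Fourier representations, and glue with a partition of unity. For the converse, multiply by a cutoff and use Lemma A.1 with $q=\zeta$. The two rules follow from (4), the inverse function theorem, and $\operatorname{Im}\tilde g(\zeta)=(g'(u)+o(1))\operatorname{Im}\zeta$ as $\zeta\to u$. ∎

The proof also shows that $\rho_z(u)$ can be computed from a countable family of cutoffs, so it is Borel in $(z,u)$. The sets defined below through $\rho$ or $\|\cdot\|_\sigma$ are universally measurable, and we complete measures where needed.

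### A.2 The complexified flow

**Lemma A.3.** *The flow $\varphi$ extends to a smooth flow $\tilde\varphi$ on $\mathbb C^d$ with the following property. For each closed ball $\mathcal K$, almost surely there is $R<\infty$ such that, for $s,t\le T$ and $a,a'\in\mathcal K$,*
$$\|\tilde\varphi_t\|_{C^3(\mathcal K)}\le R,\quad\|\tilde\varphi_t-\tilde\varphi_s\|_{C^3(\mathcal K)}\le R|t-s|^{1/3},\quad|\tilde\varphi_t(a)-\tilde\varphi_t(a')|\ge|a-a'|/R, \tag{9}$$
*and, for $j\le2$ and all $\Delta\in(0,1)$,*
$$|D^j\bar\partial\tilde\varphi_t(a)|\le R\exp(C\Delta^{-C})\,w\Big((1+\Delta)\max_{s\le t}|\operatorname{Im}\tilde\varphi_s(a)|\Big). \tag{10}$$
*The constant $C$ depends only on the kernel.*

*Proof.* Replace $e^{ik\cdot a}$ by $E_{k,1}(a)$ in the spectral representation of $W$. By (6), the resulting Brownian field $\widetilde W$ on $\mathbb C^d=\mathbb R^{2d}$ has a covariance with bounded derivatives of all orders. Its Itô flow $\tilde\varphi$ satisfies (9), and extends $\varphi$ by uniqueness.

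Let $w_*(v)$ be the supremum of the $L^2(\mathbb P)$ norms of $D^j\bar\partial\widetilde W(1,a)$ over $j\le3$ and $|\operatorname{Im}a|\le v$. Raising the second inequality in (6) to the power $2-2\eta$ gives
$$w_*(v)^2\le Cw(v)^{2-2\eta}\int(1+|k|)^8e^{-2\eta(1-\alpha)|k|^\alpha+C|k|^\beta}\,dk .$$
With $1-\eta=(1+\Delta)^{-\gamma}$, we obtain
$$w_*(v)\le\exp(C\Delta^{-C})\,w((1+\Delta)v). \tag{11}$$

For $n\ge2$, let $\theta_n$ be smooth, equal to 1 on $|\operatorname{Im}a|\le1/n$ and to 0 on $|\operatorname{Im}a|\ge1/(n-1)$, with $|D^j\theta_n|\le C_jn^{2j}$. Define $B^n$ by $B^n_0=0$ and
$$dB^n=\partial\widetilde W(dt,\tilde\varphi_t)B^n+\theta_n(\tilde\varphi_t)\,\bar\partial\widetilde W(dt,\tilde\varphi_t)\,\overline{\partial\tilde\varphi_t}.$$
Without $\theta_n$ this is the equation for $\bar\partial\tilde\varphi$. So $B^n_t=\bar\partial\tilde\varphi_t$ on the open set where $\max_{s\le t}|\operatorname{Im}\tilde\varphi_s|<1/n$.

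Differentiate the equation up to three times in $a$. The Burkholder–Davis–Gundy, Hölder and Gronwall inequalities bound every $L^p(\mathbb P)$ norm of $\sup_t|D^jB^n_t(a)|$, $j\le3$, by $C_pn^6w_*(1/(n-1))$, locally uniformly in $a$. Use the Sobolev embedding with $p>2d$ and sum over $n$ with weights $n^{-2}$. Almost surely there is $R'<\infty$ with
$$\sup_t\|B_t^n\|_{C^2(\mathcal K)}\le R'n^8w_*(1/(n-1))\qquad\text{for all }n.$$

Let $v$ be the maximum in (10). If $0<v\le\Delta/20$, choose $n$ with $1/(n+1)\le v<1/n$. Then $1/(n-1)\le(1+\Delta/4)v$. Apply (11) with $\Delta/4$, and absorb $n^8$ using $v^{-8}\exp(-c\Delta v^{-\gamma})\le C\Delta^{-8/\gamma}$. This gives (10). If $v=0$, let $n\to\infty$. If $v>\Delta/20$, then (10) follows from (9). ∎

Since $\operatorname{Im}\tilde\varphi_s(\tilde x(u+iv))=vX_s'(u)+O(v^2)$, equations (4) and (10) and Lemma A.2 give
$$\rho_{X_t}\le\max(\rho_x,M_t). \tag{12}$$

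### A.3 Approximate steering

A *control* is a progressively measurable $V$-valued process $H$ of finite energy $\int_0^T\|H_t\|_V^2dt$. We require that, for each outcome, the supports and the spatial derivatives of each order are bounded uniformly in $t$. Given a shape $y$, solve the random ODE
$$\dot y_t=(\varphi_t^*H_t)(y_t),\quad y_0=y,\qquad\text{where }\varphi^*H=(D\varphi)^{-1}H\circ\varphi. \tag{13}$$
By the generalised Itô formula, $Y_t=\varphi_t\circ y_t$ solves $dY=W(dt,Y)+H_t(Y)dt$. To achieve $Y_T=X_T$ we therefore need $y_T=x$. If the energy is at most a constant $E$, then for every measurable set $O$ of paths, Girsanov's theorem gives
$$\mathbb P(Y\in O)\le e^{E/2}\,\mathbb P(\varphi\circ y\in O)^{1/2},\qquad|\mathbb P(Y\in O)-\mathbb P(\varphi\circ y\in O)|\le\sqrt E/2. \tag{14}$$

**Lemma A.4.** *Let $x,y$ be isotopic, with $|x'|,|y'|,\rho_x,\rho_y<\ell$ for a constant $\ell$, and let $\varepsilon>0$. There is a deterministic control $(U_s)_{s\le1}$ with the following property. For $H_t=\delta^{-1}U_{t/\delta}1_{t\le\delta}$, almost surely for all small $\delta$,*
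$$\|y_\delta-x\|_\ell<\varepsilon,\qquad|Y'_t|<\ell\quad\text{for }t\le\delta.$$

*Proof.* Choose $\sigma<\sigma_1<\ell$ such that the four functions are less than $\sigma$.

*Step 1: removing the noise.* Let $U_s$ be piecewise continuous in $s$, with compactly supported flat extensions, uniformly in $s$. Suppose that its flow $\psi_s$ satisfies $|(\psi_s\circ y)'|<\sigma$. Starting from a $\sigma$-flat extension of $y$, solve
$$\partial_s\tilde y^\delta_s=G^\delta_s(\tilde y_s^\delta),\qquad G_s^\delta=(\partial\tilde\varphi_{\delta s})^{-1}\,\widetilde U_s\circ\tilde\varphi_{\delta s}.$$
For $\delta>0$ this extends $y_{\delta s}$, and for $\delta=0$ it extends $\psi_s\circ y$. By (9), $\tilde y^\delta_s\to\tilde y^0_s$ in $C^1$, uniformly in $s$. Hence there is $\sigma'<\sigma$ with $|\operatorname{Im}\tilde\varphi_t(\tilde y^\delta_s)|\le\sigma'|v|$ on a fixed thin strip, for all small $\delta$ and $t\le\delta$.

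Now (10), (4) and Gronwall's inequality give $|\bar\partial\tilde y_s^\delta|\le Cw(\sigma|v|)$, uniformly in small $\delta\ge0$. In particular $\rho_{\psi_1\circ y}\le\sigma$. Since $w(\sigma v)/w(\ell v)\to0$ as $v\downarrow0$, the $C^1$ convergence improves to $\|y_\delta-\psi_1\circ y\|_\ell\to0$. Also $|Y_t'|<\ell$ for small $\delta$. It remains to find such a $U$ with $\|\psi_1\circ y-x\|_\ell<\varepsilon$.

*Step 2: approximation in $C^1$.* Shrink $y$, follow a shrunken isotopy, and expand to $x$. This can be done with all speeds less than $\sigma$. By the isotopy extension theorem, the path is generated by smooth compactly supported fields. Convolve them with a narrow normalised cutoff. The resulting fields are as in Step 1, and carry $y$ to a shape $\bar y$ that is arbitrarily $C^1$-close to $x$ and has $\rho_{\bar y}<\sigma_1$.

*Step 3: approximation in $\|\cdot\|_\ell$.* Choose a fine partition of unity $\eta_j$, short open arcs $I_j$, and cube cutoffs $\chi_j$ such that $\chi_j=1$ near $x(\operatorname{supp}\eta_j)$ and $x^{-1}(\operatorname{supp}\chi_j)\subset I_j$. Let $\pi_j$ be the coordinate along a unit tangent of $x$ at a point of $I_j$. We may arrange that
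$$\ell_j^-<(\pi_jx)'<\ell_j^+\ \text{ on }\overline{I_j},\qquad\ell_j^+/\ell_j^-<\ell/\sigma_1,$$
with $\ell_j^->0$. These choices do not depend on $\bar y$, and their properties persist for $\bar y$ close to $x$.

Define $g_j$ by $g_j(\pi_j\bar y)=\eta_j(x-\bar y)$ on $I_j$, and by zero outside $\pi_j\bar y(I_j)$. The field $Z=\sum_j\chi_j\,g_j\circ\pi_j$ satisfies $Z\circ\bar y=x-\bar y$. Also $\|Z\|_{C^1}\le C\|x-\bar y\|_{C^1}<1/2$ if $\bar y$ is close enough. Lemma A.1 and (6), the latter with parameter $\ell/\ell_j^+$, give
$$|\hat g_j(\xi)|\le C(1+|\xi|)e^{-|\ell_j^-\xi/\sigma_1|^\alpha},\qquad\|\chi_j(\bar y)e^{i\xi\pi_j\bar y}\|_\ell\le C(1+|\xi|)e^{|\ell_j^+\xi/\ell|^\alpha}.$$
The product is integrable. Truncating each $\hat g_j$ to $|\xi|\le\lambda$ therefore gives fields $Z^\lambda$ with flat extensions such that $Z^\lambda\to Z$ in $C^1$ and $\|\bar y+Z^\lambda\circ\bar y-x\|_\ell\to0$.

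For large $\lambda$, the maps $\mathrm{id}+sZ^\lambda$ form the flow of $Z^\lambda\circ(\mathrm{id}+sZ^\lambda)^{-1}$. These fields have flat extensions by (4) and the inverse function theorem. Along this flow the speed of $\bar y$ stays below $\sigma$, by convexity. Concatenating with Step 2 gives $U$. ∎

### A.4 Steering with bounded energy

Let $x$ be a shape with $|x'|,\rho_x<\ell<1$. Fix a ball $\mathcal K\subset\mathbb C^d$, centred at the origin, that contains the unit neighbourhood of $x(\mathbb T)$. Let $\Omega_R$ be the event that $M_T>1$ and that (9) and (10) hold with the constant $R\geq1$. Put $\varepsilon_n=\exp(-(3/2)^n)$.

**Lemma A.5.** *For each $R$, the following holds for all large $n_0$. Let $H^{n_0}$ be a control that vanishes after time $\delta$, where $R\delta^{1/3}\le(1-\ell)/2$. Let $y^{n_0}$ solve (13) for this control. Then there are controls $H^n$, $n>n_0$, whose solutions $y^n$ from the same initial shape satisfy*
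$$\sup_u|y_T^n-x|\le\varepsilon_n,\qquad\int_0^T\|H^n_t-H_t^{n_0}\|_V^2\,dt\le\varepsilon_{n_0}^{1/2}$$
*on the event $\Omega_R\cap\{\|y_\delta^{n_0}-x\|_\ell\le\varepsilon_{n_0}\}$.*

*Proof.* Constants $C$ may depend on the kernel, $x,\ell,R$ and $T$, but not on $n$. We write $\Lambda_n$ for any bound of the form $\exp(n^C)$. Such a bound is eventually smaller than every fixed negative power of $\varepsilon_n$. Throughout, $n\ge n_0$ is large. Fix an $\ell$-flat extension $\tilde x$, and put
$$\ell_n=1-\frac1n,\qquad\ell_n^+=\ell_n+2n^{-3},\qquad r_n=n^{-4},\qquad\delta_n=n^{-12}.$$
Let $c=\alpha/16$ and define $\lambda_n$ by $\exp(-cn^{-2}\lambda_n^\alpha)=\varepsilon_n$.

*Step 1: patches.* Take a partition of unity with $O(n^4)$ members $\eta_p$ at a scale comparable to $r_n$, each supported within $r_n$ of a point $u_p$. We call $p$ a patch of generation $n$. Let $t_p$ be the first time at which $|X_t'(u_p)|=\ell_n$, and put
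$$J_p=[t_p,t_p+\delta_n]\cap[0,T],\qquad\pi_p(a)=a\cdot X'_{t_p}(u_p)/\ell_n .$$
We extend $\pi_p$ complex-linearly. Let $\chi_p$ be a cube cutoff centred at $X_{t_p}(u_p)$, equal to 1 on the cube of half-side $3Rr_n$ and supported in its double.

For a function $e:\mathbb T\to\mathbb R^d$ and $t\in J_p$, put $q_t=\pi_pX_t$ and
$$\hat g_{p,t}(\xi)=\int_{\mathbb T}\eta_p\,q_t'\,D\varphi_t(x)\,e\,\exp(-i\xi q_t)\,du,$$
$$H_{p,t}(a)=-\frac{\chi_p(a)}{2\pi\delta_n}\int_{|\xi|\le\lambda_n}\hat g_{p,t}(\xi)\exp(i\xi\pi_p(a))\,d\xi . \tag{15}$$
Set $H_{p,t}=0$ for $t\notin J_p$. This is a real field, defined for every outcome. It depends on $e$ only through its values on $\operatorname{supp}\eta_p$.

Define the controls recursively. To obtain $H^{n+1}$, add to $H^n$ the fields $H_p$ of generation $n$, using $e=y^n_{t_p}-x$ in patch $p$. Since $t_p$ is a stopping time, each $H^n$ is a control. The rest of the proof is pathwise, on the event in the statement.

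*Step 2: geometry.* By (9), the speed needs time at least $(Rn)^{-3}$ to go from $\ell_n$ to 1. Since $M_T>1$, each $J_p$ has full length $\delta_n$. For $t\in J_p$, (9) also gives $\chi_p=1$ on $X_t(\operatorname{supp}\eta_p)$. As $x$ is bi-Lipschitz, for $t\in J_p$, $u\in\mathbb T$ and $a\in\mathcal K$ we further have
$$\operatorname{Re}\tilde\varphi_t(a)\in\operatorname{supp}\chi_p\ \Longrightarrow\ \operatorname{dist}(u,u_p)\le C(r_n+|a-x(u)|), \tag{16}$$
$$|q_t'(u)-\ell_n|+|M_t(u)-\ell_n|\le C(r_n+\operatorname{dist}(u,u_p)). \tag{17}$$

Let $\mathcal B_n$ be the convex set of maps $\tilde y$ that are real on $\mathbb T$ and satisfy $|\tilde y-\tilde x|_{\ell_{n+1},r_n}\le r_n$. By (16), there is an arc $I_p$ of radius $Cr_n$ about $u_p$ such that $\tilde\chi_p\circ\tilde\varphi_t$ vanishes near $\tilde y(u+iv)$ whenever $\tilde y\in\mathcal B_n$, $t\in J_p$ and $u\notin I_p$. We take $I_p$ to contain $\operatorname{supp}\eta_p$ in its interior.

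For $\tilde y\in\mathcal B_n$ we have $\partial_v(\tilde\varphi_s\circ\tilde y)=iX_s'(u)+O(r_n)$. So for $u\in I_p$ and $t\in J_p$, (17) gives
$$\max_{s\le t}|\operatorname{Im}\tilde\varphi_s(\tilde y(\zeta))|\le(\ell_n+n^{-3})|v|,\qquad\frac{\operatorname{Im}\pi_p\tilde\varphi_t(\tilde y(\zeta))}{v}\ge\ell_n-n^{-3}. \tag{18}$$
This is where the record matters: the past maximum and the present stretch almost coincide. By (10) with $\Delta=n^{-3}$,
$$|D^j\bar\partial\tilde\varphi_t|(\tilde y(\zeta))\le\Lambda_nw(\ell_n^+|v|),\qquad j\le2. \tag{19}$$
At these points $(\partial\tilde\varphi_t)^{-1}$ is bounded, because they lie within $Cr_n$ of real points.

*Step 3: the cost of one generation.* In Steps 3 and 4, all patches of generation $n$ use the same $e$, with $\|e\|_{\ell_n}\le\varepsilon_n$. Choose an extension with $|\tilde e|_{\ell_n,1}\le2\varepsilon_n$. Apply Lemma A.1 on $I_p+i[-r_n,r_n]$, with $\sigma=\ell_n^+$ and
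$$q=\pi_p\tilde\varphi_t(\tilde x),\qquad F=\tilde\eta_p\,\partial q\,(\partial\tilde\varphi_t\circ\tilde x)\,\tilde e .$$
Its hypotheses follow from (7), (18) and (19). We obtain
$$|\hat g_{p,t}(\xi)|\le\Lambda_n\varepsilon_n(1+|\xi|)\exp\big(-(1-Cn^{-3})|\xi|^\alpha\big). \tag{20}$$
Combine this with (8) and $C|\xi|^\beta\le n^{-3}|\xi|^\alpha+n^{C'}$. The result is
$$\sum_p\|H_{p,t}\|_V\le\Lambda_n\varepsilon_n\exp(Cn^{-3}\lambda_n^\alpha)=\Lambda_n\varepsilon_n^{1-C/(cn)}\le\varepsilon_n^{1/2}. \tag{21}$$

*Step 4: the gain from one generation.* Put $\sigma_n=\ell_{n+1}/\ell_n^+\ge1+n^{-2}/2$. The pull-back of one frequency in (15) has the matrix-valued extension
$$G_{p,t,\xi}=(\partial\tilde\varphi_t)^{-1}\,\tilde\chi_p(\tilde\varphi_t)\,E_{\xi,\sigma_n}(\pi_p\tilde\varphi_t).$$
Let $\Gamma_\xi=\Lambda_n(1+|\xi|)^2\exp(|\xi/\sigma_n|^\alpha)$. By (6), (7), (18) and (19), at each point $\tilde y(\zeta)$ with $\tilde y\in\mathcal B_n$,
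$$|D^jG_{p,t,\xi}|\le\Gamma_\xi\quad(j\le2),\qquad|D^j\bar\partial G_{p,t,\xi}|\le\Gamma_\xi\,w(\ell_{n+1}|v|)\quad(j\le1).$$
It follows that $\tilde y\mapsto G_{p,t,\xi}\circ\tilde y$ is bounded and Lipschitz on $\mathcal B_n$ for the norm $|\cdot|_{\ell_{n+1},r_n}$, with constant $C\Gamma_\xi$. Boundedness follows from (4). For the Lipschitz bound, write
$$G(\tilde y+f)-G(\tilde y)=\int_0^1\big[\partial G(\tilde y+sf)f+\bar\partial G(\tilde y+sf)\bar f\,\big]\,ds .$$
After applying $\bar\partial$, each term contains one of $\bar\partial f$, $\bar\partial(\tilde y+sf)$, $\bar\partial G$ or $D\bar\partial G$, and so carries the weight $w(\ell_{n+1}|v|)$.

The gap between levels, of order $n^{-2}$, exceeds the loss of order $n^{-3}$ in (20). Explicitly,
$$|\hat g_{p,t}(\xi)|\,\Gamma_\xi\le\Lambda_n\varepsilon_n(1+|\xi|)^3\exp(-2cn^{-2}|\xi|^\alpha).$$
Therefore
$$\int|\hat g_{p,t}|\Gamma_\xi\,d\xi\le\Lambda_n\varepsilon_n,\qquad\int_{|\xi|>\lambda_n}|\hat g_{p,t}|\Gamma_\xi\,d\xi\le\Lambda_n\varepsilon_n^2. \tag{22}$$

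Let $G_t$ be the resulting extension of $\varphi_t^*\sum_pH_{p,t}$. By (22), composition with $G_t$ is bounded and Lipschitz on $\mathcal B_n$ with constant $\Lambda_n\varepsilon_n$. Picard iteration shows that the solution of
$$\tilde z_t=\tilde x+\tilde e+\int_0^tG_s(\tilde z_s)\,ds$$
satisfies $|\tilde z_t-\tilde x|_{\ell_{n+1},r_n}\le\Lambda_n\varepsilon_n\le r_n$. Its restriction $z_t$ to $\mathbb T$ obeys
$$z_T-x=\Big[e+\int_0^TG_t(x)\,dt\Big]+\int_0^T[G_t(z_t)-G_t(x)]\,dt .$$
The last term has an extension of norm at most $\Lambda_n\varepsilon_n^2$.

On $I_p$ the map $q_t$ is increasing, and $\hat g_{p,t}$ is the Fourier transform of $(\eta_pD\varphi_t(x)e)\circ q_t^{-1}$. By Fourier inversion, without the truncation in (15), patch $p$ would contribute exactly $-\eta_pe$ to $\int G_t(x)dt$. Hence the first bracket equals
$$\sum_p\frac1{2\pi\delta_n}\int_{J_p}\int_{|\xi|>\lambda_n}G_{p,t,\xi}(x)\,\hat g_{p,t}(\xi)\,d\xi\,dt .$$
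By (22), it too has an extension of norm at most $\Lambda_n\varepsilon_n^2$. With (5), we conclude that
$$\|z_T-x\|_{\ell_{n+1}}\le\Lambda_n\varepsilon_n^2\le\varepsilon_{n+1}. \tag{23}$$

*Step 5: the generations do not interfere.* Put $e_{n_0}=y_\delta^{n_0}-x$. Recursively, let $z^n_t$ be the solution in Step 4 with $e=e_n$, and let $e_{n+1}=z^n_T-x$. By (23), $\|e_n\|_{\ell_n}\le\varepsilon_n$ for all $n$. We show that the adapted controls of Step 1 reproduce this sequence.

Fix $n$. For $t\ge\delta$, let $k=k(t,u)$ be the least integer in $[n_0,n)$ with $M_t(u)\le\ell_k+k^{-3}$, and let $k=n$ if there is none. We claim that
$$y_t^n(u)=\begin{cases}z^k_t(u),&k<n,\\x(u)+e_n(u),&k=n.\end{cases} \tag{24}$$
This is clear for $n=n_0$. Suppose it holds for all indices $j<n$. For a patch $p$ of generation $j<n$ and $u\in\operatorname{supp}\eta_p$, (17) gives $M_{t_p}(u)>\ell_{j-1}+(j-1)^{-3}$. Hence $y^j_{t_p}-x=e_j$ on $\operatorname{supp}\eta_p$. So the fields in $H^n$ are the ones that define the $z^j$.

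By (16) and (17), $z_t^k(u)$ moves only while $|M_t(u)-\ell_k|\le Cr_k$. These windows are disjoint, and $M_t(u)$ is nondecreasing. When $k(t,u)$ increases, $z^k(u)$ has therefore finished moving and $z^{k+1}(u)$ has not started. Also $M_\delta\le(1+\ell)/2$, so no patch acts before $\delta$. Thus the right side of (24) is continuous in $t$ and has the correct value at time $\delta$. It solves (13) with the fields of generation $k(t,u)$ alone, and is constant once $k=n$.

Suppose a patch of generation $j\ne k$, $j<n$, acted on this point at time $t$. The point is within $r_k$ of $x(u)$, so (16) and (17) would give
$$|M_t(u)-\ell_j|\le C(r_j+r_k)<\min(j,k)^{-3}.$$
For $j<k$ this contradicts the minimality of $k$. For $j>k$ it gives $M_t(u)>\ell_{k+1}-k^{-3}>\ell_k+k^{-3}$, which contradicts the definition of $k$. So the right side of (24) solves (13) for the full control $H^n$, and uniqueness proves the claim.

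Since $M_T>1$, (24) gives $y^n_T=x+e_n$. Summing (21) gives the energy bound, because $T(\sum_{n\ge n_0}\varepsilon_n^{1/2})^2\le\varepsilon_{n_0}^{1/2}$ for large $n_0$. ∎

### A.5 Proof of Theorem 5.1

By upper semicontinuity and compactness, we may lower $m$ slightly to a positive trigonometric polynomial. Reparametrise $\mathbb T$ by the analytic coordinate $\int m\,du$. By Lemma A.2 this divides all speeds and roughnesses by $m$. So we may assume that $m=1$ and that $|x'|,|y'|,\rho_x,\rho_y<\ell<1$.

First let $T'=T$. Fix $R$, then $n_0$ from Lemma A.5, and then $U$ from Lemma A.4 with $\varepsilon=\varepsilon_{n_0}$. For small $\delta$, use the control of Lemma A.4 as $H^{n_0}$. Let $\Omega_{R,\delta}$ be the event in Lemma A.5. On it, the energies of all the $H^n$ are less than one constant $E$. Switch each control off when its energy reaches $E$. This changes nothing on $\Omega_{R,\delta}$, where $Y^n_T=\varphi_T\circ y^n_T\to X_T$ uniformly.

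Let $P_T(y,A)=0$ and let $O\supset A$ be open. Fatou's lemma and (14) give
$$\mathbb P(\Omega_{R,\delta}\cap\{X_T\in A\})\le\liminf_n\mathbb P(Y_T^n\in O)\le e^{E/2}P_T(y,O)^{1/2}.$$
By outer regularity the left side is zero. Lemma A.4 gives $\mathbb P(\Omega_R\setminus\Omega_{R,\delta})\to0$ as $\delta\to0$. Finally, $\Omega_R$ increases to $\{M_T>1\}$ up to a null set.

Now let $T'>T$. We claim that, with positive probability, the process from $y$ has speed less than 1 up to time $T'-T$. Use Lemma A.4 to steer $y$ close to a very small dilate of itself, and then switch the control off. The later flow is independent of the past and stationary in space. So with probability at least $1/2$, its derivative on a unit ball containing the curve stays below a constant that does not depend on the dilation. The controlled process therefore has the required property with positive probability, and (14) transfers this to the uncontrolled process.

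On this event $y_*=\varphi_{T'-T}\circ y$ is isotopic to $x$, and has speed and roughness less than 1 by (12). If $P_{T'}(y,A)=0$, the Markov property gives $P_T(y_*,A)=0$ for almost every $y_*$. Apply the case $T'=T$ to one such $y_*$ from this event. ∎

### A.6 Proof of Theorem 5.2

*The inequality $M_T>|x'|$.* Put $f_t(u)=\log(|X'_t(u)|/|x'(u)|)$. By (9), almost surely $|\partial_uf_t|\le Lt^{1/3}$ for some integer $L$. Fix $L$ and suppose that $f_t(u)\le0$ for some $u$ and all $t\le T$. At the nearest point $u_0$ of an $\varepsilon$-grid, we then have $f_t(u_0)\le L\varepsilon t^{1/3}$ for all $t\le T$.

By (2), $\sup_{t\le\varepsilon^3}f_t(u_0)\le L\varepsilon^2$ has probability $O(\varepsilon^{1/2})$. The event $f_{\varepsilon^3}(u_0)<-\varepsilon$ has probability $O(\varepsilon^2)$. Outside it, the independent increment after time $\varepsilon^3$ must stay below $C\varepsilon$, which has probability $O(\varepsilon)$. Each grid point thus contributes $O(\varepsilon^{3/2})$. Sum over the $O(1/\varepsilon)$ grid points and let $\varepsilon\to0$.

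*The equality.* By (12), $\rho_{X_T}\le M_T$. Suppose that, with positive probability, the inequality is strict somewhere. Approximate $M_T$ from below by trigonometric polynomials with rational coefficients. By upper semicontinuity and countability, there are a fixed such polynomial $m$, an open arc $I$, a number $\sigma_0<1$, and an event $\Omega'$ of positive probability on which
$$|x'|<\sigma_0m,\qquad M_T>m,\qquad\rho_{X_T}<\sigma_0m\ \text{ on }I .$$
Reparametrise so that $m=1$, and choose $\sigma_0<\sigma_1<\sigma_2<1$.

Consider $\int_0^\infty\cos(u\xi)\exp(-(\xi/\sigma_1)^\alpha)\,d\xi$. Rotating the contour to the imaginary axis shows that it is analytic for $u\ne0$. Its roughness at 0 is at most $\sigma_1$ by definition. For even $j$, its $j$th derivative at 0 has modulus $\sigma_1^{j+1}\Gamma((j+1)/\alpha)/\alpha$, which rules out any smaller value. Multiplying by a cutoff gives a real function $f$ on $\mathbb T$ with roughness $\sigma_1$ at 0 and zero elsewhere.

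Let $I'$ be the middle half of $I$. For $\vartheta\in I'$ put $g_\vartheta(u)=u+\varepsilon f(u-\vartheta)$. Take $\varepsilon>0$ so small that $\sigma_2<g_\vartheta'<\sigma_1/\sigma_0$ and $g_\vartheta(I')\subset I$. The shape $x\circ g_\vartheta$ is isotopic to $x$, and has speed and roughness at most $\sigma_1$. On $\Omega'$ its maximal stretch exceeds $\sigma_2$. By Theorem 5.1, the law of $z=X_T\circ g_\vartheta$ on $\Omega'$ is absolutely continuous with respect to $P_T(x,\cdot)$.

On $\Omega'$, Lemma A.2 gives $\rho_z<\sigma_1$ on $I'\setminus\{\vartheta\}$. Near $\vartheta$, write $g_\vartheta=(\pi X_T)^{-1}\circ\pi z$, where $\pi$ is the tangential coordinate. The same lemma gives $\sigma_1\le\max\{\rho_z(\vartheta),\sigma_0g'_\vartheta(\vartheta)\}$, so $\rho_z(\vartheta)\ge\sigma_1$. Hence each set
$$A_\vartheta=\big\{z:\{u\in I':\rho_z(u)\ge\sigma_1\}=\{\vartheta\}\big\}$$
has positive $P_T(x,\cdot)$-measure. These sets are disjoint and there are uncountably many, a contradiction. ∎

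### A.7 Proof of Theorem 5.3

*Part 1.* By Theorem 5.2, the event $\{\rho_{X_T}>|y'|\}$ is almost surely the union over $n$ of the events $\{M_T>\max(|x'|,|y'|)+1/n\}$. Theorem 5.1 gives absolute continuity on each. The complement of $\{\rho_z>|y'|\}$ is $P_{T'}(y,\cdot)$-null, again by Theorem 5.2. This identifies the Lebesgue decomposition.

To see that the absolutely continuous part is not zero, steer $x$ close to a large dilate of itself by Lemma A.4. By (14), $M_T$ exceeds any given constant with positive probability. The landmarks generate the Borel $\sigma$-algebra, so the formula for the density follows from martingale convergence.

*Parts 2 and 3.* If $|x'|\ge|y'|$, then $M_T>|y'|$ almost surely. If $|x'(u)|<|y'(u)|$ for some $u$, then $M_T(u)<|y'(u)|$ with positive probability, by (2). So part 2 follows from part 1. For part 3, apply part 2 to the regular shape $y/n$, with $n\ge T$ so large that $|y'|/n\le|x'|$.

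*Part 4.* Let $x_j\to x$ be shapes of the same degree, and let $\eta>0$. By Theorem 5.2 there is a trigonometric polynomial $m>|x'|$ with $\mathbb P(M_T>m)>1-\eta$. Normalise $m=1$, choose $\ell$ with $|x'|<\ell<1$, and choose $R$ with $\mathbb P(\Omega_R)>1-\eta$. The $x_j$ lie in a finite-dimensional space of analytic functions, so $\|x_j-x\|_\ell\to0$.

For large $j$, apply Lemma A.5 with initial shape $x_j$, $\delta=0$ and $H^{n_0}=0$. Stop the controls at energy $4\varepsilon_{n_0}^{1/2}$. For every continuous $F$ with values in $[0,1]$, letting $n\to\infty$ and using (14) gives
$$\Big|\int F\,dP_T(x,\cdot)-\int F\,dP_T(x_j,\cdot)\Big|\le\eta+\varepsilon_{n_0}^{1/4}.$$
Take the supremum over $F$. The right side can be made arbitrarily small. ∎

### A.8 Proof of Theorem 5.4

Write $\mu=P_T(x,\cdot)$, $Z^N_t=h_N(t,X_t)$ and $Z_t=h(t,X_t)$.

*Part 1.* By Theorem 5.2, for $\mu$-almost every $z$ we have $\rho_z=M_T>|x'|$ under $\mathbb P^z$. So $\rho_z$ is continuous and $\tau>0$. By (2), the speed at a fixed point almost surely attains its maximum before $T$. So $\tau<T$.

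*Part 2.* Let $\Pi$ be the joint law of the path up to time $t$ and of $X_T$. On the $\sigma$-algebra generated by $\mathcal F_t$ and $z(u_1),\dots,z(u_N)$, it has density $Z^N_t$ with respect to $\mathbb P\otimes\mu$. Hence $Z^N_t\to Z_t$ almost everywhere, and $Z_t$ is the density of the absolutely continuous part of $\Pi$.

By (12) and regularity, $M_t\ge\max(|X_t'|,\rho_{X_t},|x'|,\rho_x)$. On $\{t<\tau\}$ we have $M_t<M_T$ under $\Pi$, so the maximal stretch over $[t,T]$ exceeds $M_t+1/n$ for some $n$. Conditionally on $\mathcal F_t$, apply Theorem 5.1 to the shapes $X_t,x$ and the times $T-t\le T$. It shows that $\Pi$ restricted to $\{t<\tau\}$ is absolutely continuous with respect to $\mathbb P\otimes\mu$.

Since $\mathcal F_t$ is countably generated, we may disintegrate in $z$. This proves part 2. It also shows that $Z_t$ is the density of the absolutely continuous part of $\mathbb P^z$ on $\mathcal F_t$.

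*Part 3.* Choose $z$ such that part 2 holds at all dyadic multiples of $T$ in $(0,T)$. Let $s_k$ be the first multiple of $2^{-k}T$ strictly after $s$. For large $k$, $s_k<T$. Since $s<\tau$ under $\mathbb P^z$, we have $\mathbb P^z(s_k\ge\tau)\to0$. For $A\in\mathcal F_s$, part 2 gives
$$\mathbb P^z(A)\le\mathbb P^z(s_k\ge\tau)+\mathbb E[Z_{s_k};A],\qquad\mathbb P^{z,N}(A)=\mathbb E[Z^N_{s_k};A].$$
The first inequality shows that $\mathbb P^z\ll\mathbb P$ on $\mathcal F_s$. Together they give
$$\sup_{A\in\mathcal F_s}\big(\mathbb P^z(A)-\mathbb P^{z,N}(A)\big)\le\mathbb P^z(s_k\ge\tau)+\mathbb E(Z_{s_k}-Z^N_{s_k})^+ .$$
Let $N\to\infty$ by dominated convergence, and then let $k\to\infty$. This proves convergence in total variation.

Let $L^N$ and $L$ be the density martingales of $\mathbb P^{z,N}$ and $\mathbb P^z$, stopped at $s$. By martingale representation, $dL=\langle\Phi,dW\rangle_V$. Put $b=\Phi/L$ where $L>0$, and $b=0$ elsewhere. Girsanov's theorem gives the SDE.

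Since $L^N_s\to L_s$ in $L^1(\mathbb P)$, Doob's inequality gives $\sup|L^N-L|\to0$ in probability. These martingales are continuous, so the quadratic variation $\int_0^s\|L^Nb^N-\Phi\|_V^2dr$ also tends to zero in probability. Both limits hold under $\mathbb P^z$ too, and there $\inf L>0$ almost surely. Dividing by $L^N$ gives $\int_0^s\|b^N-b\|_V^2dr\to0$.

*Part 4.* Under $\mathbb P^z$ we have $M_t\le\rho_z$. Under $\mathbb P$, on $\{\tau<t\}$, choose an $\mathcal F_\tau$-measurable point $u$ with $|X_\tau'(u)|=\rho_z(u)$. By the strong Markov property and (2), $M_t(u)>\rho_z(u)$ almost surely. This proves singularity, and hence $\mathbb EZ_t\le\mathbb P^z(\tau\ge t)$.

Let $A_N=\{\int_0^t\|b^N\|_V^2dr\le E\}$. The square of $Z^N_t$ is a stochastic exponential times $\exp(\int_0^t\|b^N\|_V^2dr)$, so $\mathbb E[(Z^N_t)^2;A_N]\le e^E$. The variables $Z^N_t1_{A_N}$ are therefore uniformly integrable. Since $Z^N_t\to Z_t$ almost surely,
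$$\limsup_N\mathbb P^{z,N}(A_N)\le\mathbb EZ_t\le\mathbb P^z(\tau\ge t).\qquad∎$$

## B Further background

**Stochastic flows** (Kunita, 1990, Sections 3.3 and 4.6). Suppose that the covariance of a Brownian vector field on $\mathbb R^n$ has bounded derivatives of all orders. Then its Itô equation generates a flow of smooth diffeomorphisms. The spatial derivatives solve the differentiated equations and have moments of all orders, locally uniformly in space. They are Hölder continuous in time with any exponent below $1/2$, again locally uniformly. For adapted absolutely continuous $y_t$, the generalised Itô formula reads
$$d[\varphi_t(y_t)]=W(dt,\varphi_t(y_t))+D\varphi_t(y_t)\dot y_t\,dt .$$

**Landmark densities.** Since $S>0$, the $N$-point motion is an elliptic diffusion with smooth coefficients on the set of configurations of distinct points. It never leaves this set, which is connected for $d\ge2$. It therefore has a smooth, strictly positive transition density that solves the backward equation.

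**Girsanov's theorem.** If $\int_0^T\|H_t\|_V^2dt\le E$, then $W+\int H\,dt$ has the law of $W$ under
$$d\mathbb Q=\exp\Big(-\int_0^T\langle H,dW\rangle_V-\frac12\int_0^T\|H\|_V^2\,dt\Big)d\mathbb P .$$
Moreover $\mathbb E_{\mathbb Q}[(d\mathbb P/d\mathbb Q)^2]\le e^E$, and the relative entropy is at most $E/2$. The Cauchy–Schwarz and Pinsker inequalities then give (14). More generally, under an absolutely continuous measure whose density martingale satisfies $dL=L\langle b,dW\rangle_V$, the field $W-\int b\,dt$ is Brownian.

**Convergence of densities** (Andersen–Jessen theorem). Let $\mathcal G_N$ be increasing $\sigma$-algebras that generate $\mathcal G$. Suppose that a probability measure $\Pi$ has density $Z^N$ with respect to a probability measure $\Pi'$ on each $\mathcal G_N$. Then $Z^N$ converges $\Pi'$-almost surely to the density of the absolutely continuous part of $\Pi$ on $\mathcal G$.
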